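# A Lower Bound for Learning Acyclic Horn Programs from Entailment and Proof Steps

Claude

*Autonomous unpublished manuscript*

**Abstract.** Known algorithms learn acyclic Horn programs of constant arity when all clauses are simple, or when all are non-generative. We show that one exception to each restriction makes learning exponentially hard, even if the teacher shows, on request, the last step of a proof of any entailed clause. Our targets have size $O(n)$, arity 3, one unary function symbol and no local variables. A learner whose hypotheses are Horn programs over the target's signature needs queries of total size $\Omega(2^n)$. If one-way functions exist, a polynomial-size variant cannot be learned in polynomial time with any efficiently evaluable hypotheses. The targets lie in the class $AH_3$ of Reddy and Tadepalli, and show that the guarantee stated for their algorithm fails when unit clauses are admitted. Conversely, acyclic programs of constant arity in which no generative clause supports a non-simple one are learnable from equivalence, entailment and derivation-order queries of polynomial total size.

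## 1 Introduction

A learner of Horn programs must work out which missing clause explains a counterexample. This usually means locating an intermediate atom in its derivation, and known algorithms restrict the terms such an atom can contain. In a *simple* clause, all terms of the body occur in the head. In a *non-generative* clause, all terms of the head occur in the body.

Arimura (1997) learns acyclic simple programs of constant arity from equivalence queries and hints, which are intermediate atoms supplied by the teacher. Reddy and Tadepalli (1998) give an algorithm, PLearn, for acyclic non-generative programs, using equivalence, entailment and derivation-order queries. They suggest that dropping both restrictions may be hard because inference becomes unbounded. Arias and Khardon (2002) cover both kinds of program through *closed* expressions, whose derivations need only the terms of the example. They do not assume acyclicity, but their bounds are exponential in the number of variables per clause. Krishna Rao and Sattar (2001) extend Arimura's approach to certain moded programs with local variables.

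In this paper, we prove that unbounded inference is an obstacle, and that hints do not remove it. Each of our targets has exactly one generative clause and exactly one non-simple clause. The learner is given all the clauses but one, and may ask the teacher to justify any entailed clause by naming the last clause used in a proof. It still needs exponential resources. The generative clause is a unit clause, which Reddy and Tadepalli allow, so their theorem needs a correction. We supply one, in the form of a query bound for a class containing both the simple and the non-generative programs.

The closest lower bound is that of Konev, Lutz, Ozaki and Wolter (2018) for acyclic $\mathcal{EL}$ ontologies, in a model without proof steps. We borrow their idea of protecting a secret with exponentially many uninformative counterexamples. Making a query useless when it tests two secrets at once goes back to Angluin (1988). These devices do not suffice here, because a secret used in a short derivation is exposed by following the proof. Our secret is used only at exponentially deep terms, and is placed so that no query of moderate depth can perform a binary search for it.

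Section 2 fixes terminology. Section 3 describes the model and the targets, and proves the lower bounds and two complementary upper bounds. Section 4 discusses their scope.

## 2 Preliminaries

A clause $p\to q$ has a finite set of atoms $p$ as its body and an atom $q$ as its head. A program is a finite set of clauses. Size counts occurrences of symbols. The signature is known to the learner.

**Definition 1.** $T(E)$ is the set of terms, including subterms, of an expression $E$. The **depth** of $E$ is the greatest depth of these terms, where variables and constants have depth 0. A clause $p\to q$ is **simple** if $T(p)\subseteq T(q)$. It is **non-generative** if $T(q)\subseteq T(p)$, and **generative** otherwise. A **local variable** occurs in $p$ but not in $q$.

Instances of simple clauses are simple, and likewise for non-generative clauses.

**Definition 2.** A clause $a\to b$ **subsumes** $p\to q$ if $a\theta\subseteq p$ and $b\theta=q$ for some substitution $\theta$.

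Two clauses $h_1,h_2$ with the same head predicate have a least general generalization $g=lgg(h_1,h_2)$ (Plotkin, 1970). Its body consists of the lggs of all pairs of body atoms with the same predicate. It subsumes each $h_i$ through a substitution $\theta_i$, and $lgg(\tau\theta_1,\tau\theta_2)=\tau$ for every $\tau\in T(g)$. A clause subsuming both $h_i$ subsumes $g$.

**Definition 3.** A **derivation** of $p\to q$ from $\Sigma$ is a finite tree of atoms with root $q$. Each node is either a leaf in $p$, or the head of an instance of a clause of $\Sigma$ whose body consists of the node's children.

As usual, $\Sigma\models p\to q$ iff a derivation exists. The variables of $p\to q$ act as constants in it.

**Definition 4 (Arimura, 1997; Reddy & Tadepalli, 1998).** The **derivation order** $\succ$ of $\Sigma$ is the least transitive relation that puts the head of each clause instance above its body atoms. $\Sigma$ is **acyclic** if $\succ$ has no infinite descending sequence. $AH_k$ consists of the acyclic programs of arity at most $k$ in which each clause is non-generative or has an empty body.

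**Definition 5.** A clause **feeds** another if its head unifies with a body atom of a renamed copy of the other. A **peak** is a sequence of two or more clauses, repetitions allowed, in which each feeds the next, the first is generative, and the last is not simple. A program without a peak is **peak-free**.

For example, $\{l_1(x)\to l_2(f(x));\ l_2(f(x))\to l_3(x)\}$ has a peak: the term $f(x)$ is built and then discarded. The program $\{l_1(f(x))\to l_2(x);\ l_2(x)\to l_3(f(x))\}$ is peak-free, although it is neither simple nor non-generative.

## 3 Limits on Learning Horn Programs

### 3.1 The Learning Model

Let $\Sigma$ be the target. We consider five kinds of query.

- An *entailment query* asks whether $\Sigma\models p\to q$.
- An *equivalence query* submits a hypothesis $H$. The answer is *yes* if $H\equiv\Sigma$, and otherwise a clause entailed by exactly one of them.
- An *order query* asks whether $l_1\succ l_2$.
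- A *subsumption query* asks whether some clause of $\Sigma$ subsumes $p\to q$.
- A *step query* submits $p\to q$ with $q\notin p$. If $\Sigma\not\models p\to q$, the answer is *no*. Otherwise the teacher chooses a derivation and returns the clause of $\Sigma$ used at its root, together with the substitution.

A step query reveals the premises of the last inference, so it supplies a hint as well as a target clause.

Except in Section 3.5, hypotheses are arbitrary Horn programs over the target's signature. A learner runs in *polynomial time* if, at every moment, its running time is polynomial in the size of $\Sigma$ and of the largest counterexample received so far.

### 3.2 The Target Programs

Fix $n\ge1$ and let $m=2n+1$. Terms are built from variables, the constant $0$ and a unary function $s$. We write $\bar j$ for the *numeral* $s^j(0)$.

Figure 1 shows a program $\Gamma$, which the learner may be given. The predicates $a_{i,v}$ have no arguments. We use one convention throughout: **every target clause other than (0) also has in its body the atom $dom(\tau)$ for each argument $\tau$ of its head.** These atoms always hold, by (0), and are not displayed.

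$$
\begin{array}{rl}
(0)& \to dom(x)\\[3pt]
(1)& \to b_{j,0}(0);\qquad \to c_{0,1}(x)\\
(2)& b_{j,v}(x),\,c_{j,u}(x)\to b_{j,u\oplus v}(s(x))\\
(3)& b_{j,v}(x),\,c_{j,u}(x)\to c_{j+1,uv}(x)\qquad(j<m-1)\\[3pt]
(4)& b_{j,0}(x),\,b_{j,1}(x)\to g_0(x);\qquad b_{j,0}(x),\,b_{j,1}(x)\to found(x)\\
(5)& g_{i-1}(x),\,a_{i,v}\to g_i(x)\\
(6)& g_n(x)\to found(x)\\
(7)& found(x)\to found(s(x))\\[3pt]
(8)& found(z)\to M(0,0,z)\\
(9)& M(x,z,0)\to M(s(x),0,z)\\
(10)& N(x,y,z)\to M(x,s(y),z)\\
(11)& M(x,y,s(s(z)))\to N(x,y,z)
\end{array}
$$

**Fig. 1.** The program $\Gamma$. Here $0\le j<m$, $1\le i\le n$ and $u,v\in\{0,1\}$.

Clauses (1)–(3) form a binary counter with bits $b$ and carries $c$. They derive $b_{j,v}(\bar r)$ exactly when bit $j$ of $r$ is $v$. Read from head to body, clauses (8)–(11) double a number repeatedly.

The set of *keys* is $W=\{4^n+1,\ldots,4^n+2^n\}$. For a key $w$ with bits $w_0,\ldots,w_{m-1}$, the target is $\Sigma_w=\Gamma\cup\{C_w\}$, where

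$$C_w:\quad b_{0,w_0}(x),\ldots,b_{m-1,w_{m-1}}(x)\to g_0(x).$$

**Lemma 6.** *The programs $\Sigma_w$ have size $O(n)$, are pairwise inequivalent, and have no local variables. Clause (0) is the only generative clause, and (11) is the only non-simple clause. Each $\Sigma_w$ is in $AH_3$ and has the same derivation order as $\Gamma$.*

**Proof.** The syntactic claims follow by inspection. From the body of $C_w$, no further $b$-atom at $x$ is derivable, so $\Sigma_{w'}\not\models C_w$ for $w'\ne w$. Every pair that $C_w$ contributes to $\succ$ is already contributed by (4).

For acyclicity, consider passing from a head to a body atom. Arity never increases. Between ternary atoms, the triple (depth of the first argument, depth of the second, predicate) decreases lexicographically, with $N>M$. Between unary atoms, the pair (depth, predicate) decreases, with
$$found>g_n>\cdots>g_0>c_{m-1,*}>\cdots>c_{0,*}>b_{*,*}>dom.\qquad\square$$

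Since there are no local variables, the targets are determinate with respect to every set of atoms.

### 3.3 An Example

For $\alpha\in\{0,1\}^n$, let $A_\alpha=\{a_{1,\alpha_1},\ldots,a_{n,\alpha_n}\}$. Let $q^*=M(\bar m,0,\bar1)$, and let $e_\alpha$ be the clause $A_\alpha\to q^*$.

Every $\Sigma_w$ entails every $e_\alpha$. The counter reaches $w$, where $C_w$ yields $g_0(\bar w)$. Clauses (5)–(7) then yield $found(\overline{2^m})$, and (8)–(11) yield $q^*$. For $n=1$ and $w=5$, the derivation passes through

$$g_0(\bar5),\ found(\bar5),\ found(\bar8),\ M(0,0,\bar8),\ M(\bar1,0,\bar4),\ M(\bar2,0,\bar2),\ M(\bar3,0,\bar1).$$

If any atom of $A_\alpha$ is omitted, $q^*$ no longer follows (see Lemma 11).

Suppose PLearn receives the $e_\alpha$ in turn. Its procedure PrimeCons looks for intermediate atoms only among the terms of the antecedent, finds none, and returns $q^*$. No body atom can be removed, and no lgg with an earlier $e_\beta$ is entailed. So PLearn appends all $2^n$ clauses.

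Its hypotheses in this run are ground and easy to evaluate. The run therefore contradicts Theorem 21 of Reddy and Tadepalli (1998), on which their Theorems 24 and 26 rest. The faulty step is their Lemma 12, which overlooks terms introduced by unit clauses.

### 3.4 The Lower Bound

We show that each query has a default answer that is correct for almost all keys. Lemma 8 shows that doubling cannot split the set of keys. Lemma 10 then determines which clauses are entailed, and Lemma 11 deals with hypotheses. Lemma 12 collects the default answers, and Theorem 13 follows. Until that theorem, $d$ denotes a depth with $3d+2\le2^n$.

**Definition 7.** A ternary atom $q$ is the head of at most one clause instance, and that instance has just one body atom other than $dom$-atoms. Following these atoms from $q$ gives the **trace** of $q$. It stops at an atom $found(\sigma)$, or at a ternary atom matching no head. In the first case, $\sigma$ is the **endpoint** of $q$. The endpoint of a unary atom is its argument. Other atoms have no endpoint. An atom is **far** if its endpoint is a numeral greater than $4^n$.

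**Lemma 8.** *Let $q$ have depth at most $d$ and endpoint $\sigma$. Then $\sigma$ is a numeral or has depth at most $3d+2$. If $q$ is far, then $q$ is ternary and $\sigma$ is at least as large as every key.*

**Proof.** The unary case is immediate. Let $q$ have arguments $\tau_1,\tau_2,\tau_3$. Clauses (10) and (11) remove one $s$ from the second argument and add two to the third. As $q$ has an endpoint, $\tau_2$ is a numeral, and the trace reaches $M(\tau_1,0,\tau)$ with $\tau$ of depth at most $3d+2$.

If $\tau_1=0$, then $\sigma=\tau$ and $q$ is not far. Otherwise the trace reaches $found$ only if $\tau_1=\bar i$ and $\tau=\bar r$ are numerals. Then $\sigma=\overline{r2^i}$ with $r\le2^n$. If $r2^i>4^n$, then $i>n$. So $r2^i$ is a multiple of $2^n$, and is at least $4^n+2^n$. $\square$

**Definition 9.** Let $K(p)$ be the closure of $p$ under (0)–(3). A term $\tau$ is **conflicted** if $K(p)$ contains both $b_{j,0}(\tau)$ and $b_{j,1}(\tau)$ for some $j$. A clause $p\to q$ of depth $d$ **exposes** $w$ if the endpoint of $q$ has a subterm $\tau$, of depth at most $3d+2$, at which the $b$-atoms of $K(p)$ are exactly $b_{0,w_0}(\tau),\ldots,b_{m-1,w_{m-1}}(\tau)$.

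A clause of depth $d$ exposes at most $3d+3$ keys.

**Lemma 10.** *Let $p\to q$ have depth $d$, and consider the condition*

$$(*)\qquad \Gamma\models p\to q,\quad\text{or}\quad q\text{ is far and }A_\alpha\subseteq p\text{ for some }\alpha.$$

*If $(*)$ holds, every $\Sigma_w$ entails $p\to q$. If it fails, $\Sigma_w$ can entail $p\to q$ only when $w$ is exposed.*

**Proof.** If $A_\alpha\subseteq p$, then $\Sigma_w$ derives $found(\bar w)$. If $q$ is also far, then (7) and Lemma 8 give $found$ at the endpoint, and the trace gives $q$. This proves the first claim.

Now suppose that $\Sigma_w\models p\to q$, that $\Gamma\not\models p\to q$, and that $w$ is not exposed. Take a derivation with the fewest uses of $C_w$, and let one such use derive $g_0(\tau)$. The ternary atoms of the derivation lie on the trace of $q$, and clauses with unary heads are simple. Hence $q$ has an endpoint $\sigma$, and $\tau$ is a subterm of $\sigma$.

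The term $\tau$ is not conflicted, since otherwise (0)–(4) would derive $g_0(\tau)$ without $C_w$. All derivable $b$-atoms lie in $K(p)$, so those at $\tau$ are exactly the bits of $w$. As $w$ is not exposed, $\tau$ has depth greater than $3d+2$. By Lemma 8, $\sigma$ is a numeral, and so is $\tau$, say $\tau=\bar r$. The counter derives the bits of $r$ at $\tau$, so $r\equiv w\pmod{2^m}$. Thus $r\ge w>4^n$, and $q$ is far.

Finally, the path from $g_0(\tau)$ to the root must pass through $g_1(\tau),\ldots,g_n(\tau)$ by (5). The $a$-atoms used there can come only from $p$. So $p$ contains some $A_\alpha$, and $(*)$ holds. $\square$

Call a clause *common* if every $\Sigma_w$ entails it. By Lemma 10, a clause of depth $d$ that is not common is entailed for at most $3d+3$ keys.

**Lemma 11.** *No $\Sigma_w$ entails $A\to q^*$ for a proper subset $A$ of some $A_\alpha$. A program $H$ of common clauses that entails every $e_\alpha$ has at least $2^n$ clauses.*

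**Proof.** We work over ground terms and put $K=K(\emptyset)$. Suppose $A\subset A_\alpha$ omits the atom with index $i_0$. Then

$$I_w=K\cup A\cup\{g_i(\bar r): 0\le i<i_0,\ r\equiv w \pmod{2^m}\}$$

is a model of $\Sigma_w$ without $q^*$. This proves the first claim. Also, $I_w\cap I_{w'}=K\cup A$ for $w\ne w'$. Hence $K\cup A$ satisfies every common clause.

If $H\models e_\alpha$, then $K\cup A_\alpha$ violates an instance of some $h\in H$. Let $A\subseteq A_\alpha$ be the set of $a$-atoms in the body of $h$. Then $K\cup A$ violates the same instance. Since $h$ is common, $A=A_\alpha$. Different $\alpha$ therefore need different clauses. $\square$

**Lemma 12.** *Consider a query of depth $d$, with fewer than $2^n$ clauses if it is an equivalence query. It has a default answer, independent of $w$, that is correct for all but at most $3d+3$ keys. A default counterexample has depth at most $\max(d,m)$ and size polynomial in $n$ and $d$.*

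**Proof.** *Entailment.* Answer *yes* iff the clause is common.

*Order.* Answer according to $\Gamma$. This is always correct, by Lemma 6.

*Subsumption.* Answer according to $\Gamma$. A clause subsumed by two different $C_w$ is subsumed by a clause of (4), so the answer is wrong for at most one key.

*Step.* If $(*)$ fails, answer *no*. If $\Gamma\models p\to q$, return the last step of a derivation from $\Gamma$. In the remaining case, the clause is common and $q$ is ternary. Return the unique clause instance with head $q$, which is the last step for every key.

*Equivalence.* If every clause of $H$ is common, Lemma 11 gives an $e_\alpha$ that $H$ does not entail. It is a counterexample for every key.

Otherwise, let $h\in H$ not be common. Obtain $h'$ by substituting one new variable for all local variables of $h$. Then $H\models h'$. The targets have no local variables, so a derivation of the head of $h'$ uses no atom containing the new variable. It would therefore also be a derivation of $h$. Hence $h'$ is not common, and is a counterexample for all but $3d+3$ keys. It has at most four variables, so at most $5(d+1)$ terms, and its size is polynomial in $n$ and $d$. $\square$

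The teacher for $\Sigma_w$ gives the default answer whenever that is defined and correct, and any correct answer otherwise. The *weight* of a query is its depth plus one.

**Theorem 13.** *Let a learner know $\Gamma$ and use all five kinds of query, with randomness and unlimited computation. Suppose its queries have total weight at most $B$, and each equivalence query is a Horn program over the target's signature with fewer than $2^n$ clauses. For uniformly random $w\in W$, it outputs a program equivalent to $\Sigma_w$ with probability at most $(3B+1)/2^n$. In particular, learning with Horn hypotheses over this signature and success probability $1/2$ requires queries of total size $\Omega(2^n)$.*

**Proof.** We may assume $3B<2^n$, so Lemma 12 applies to every query. Fix the learner's random choices and give it default answers, stopping if it would exceed its limits. This run does not depend on $w$. For all but $3B$ keys, it is also the run against the teacher for $\Sigma_w$. Its output is correct for at most one key. So the learner succeeds for at most $3B+1$ keys.

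For the last claim, the total size of the queries bounds both their total weight and their numbers of clauses. $\square$

Trying all programs of size $O(n)$ costs $2^{O(n\log n)}$, so the exponent is optimal up to a logarithmic factor. The next statement accounts for the time a learner is allowed for reading counterexamples.

**Corollary 14.** *Suppose a learner uses Horn hypotheses over the target's signature, whose depth is bounded either by a polynomial in the target's size or by the depth of the counterexamples received. Then it does not exactly learn the programs $\Sigma_w$ in polynomial time, even with all five kinds of query.*

**Proof.** Under default answers, the hypotheses have depth polynomial in $n$. (In the second case it is at most $m$, by induction.) By Lemma 12, the counterexamples have polynomial size. So the learner must halt within a polynomial number $B(n)$ of steps if those answers are correct for its target. For large $n$, the first $B(n)$ steps of the default run are correct for at least two keys, and no output is right for both. $\square$

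### 3.5 Other Hypothesis Languages

We now remove the restrictions on the form and depth of hypotheses. If one-way functions exist, there is a pseudorandom family $F_\kappa:\{0,1\}^{2\lambda}\to\{0,1\}$, $\kappa\in\{0,1\}^\lambda$ (Goldreich, Goldwasser, & Micali, 1986; Håstad, Impagliazzo, Levin, & Luby, 1999). That is, $F$ is computable in polynomial time, and no polynomial-time oracle algorithm distinguishes $F_\kappa$, for random $\kappa$, from a random function with non-negligible advantage.

Let $n=2\lambda$, and let $\kappa(w)$ be the lowest $\lambda$ bits of $w$. Each $\kappa$ arises from $2^\lambda$ keys. Take a circuit of binary gates for $F$, and introduce unary predicates $f_0,f_1$ for each wire $f$. Form $\Gamma^F$ from $\Gamma$ by replacing (6) with the following clauses:

- $g_n(x),b_{j,v}(x)\to f_v(x)$, if $f$ is input bit $j$ of $\kappa$;
- $g_n(x),a_{i,v}\to f_v(x)$, if $f$ is input bit $i$ of the argument;
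- $f'_u(x),f''_v(x)\to f_{u\circ v}(x)$, for each gate $f=f'\circ f''$;
- $f_1(x)\to found(x)$, if $f$ is the output;
- $a_{i,0},a_{i,1}\to found(x)$, for each $i$.

Put $\Sigma^F_w=\Gamma^F\cup\{C_w\}$. Lemma 6 still holds, with polynomial size: rank the wires in circuit order between $g_n$ and $found$. Now $\Sigma_w^F\models e_\alpha$ iff $F_{\kappa(w)}(\alpha)=1$.

**Lemma 15.** *Let $p\to q$ have depth $d$, with $3d+2\le2^n$, and not expose $w$. Then $\Sigma_w^F\models p\to q$ iff either $\Gamma^F\models p\to q$, or $q$ is far and the $a$-atoms of $p$ form a set $A_\alpha$ with $F_{\kappa(w)}(\alpha)=1$.*

**Proof.** Sufficiency is as in Lemma 10. For necessity, suppose $\Gamma^F\not\models p\to q$. The proof of Lemma 10 shows that $q$ is far, and that $C_w$ is used at a term $\tau$ of depth greater than $d$ whose bits are exactly those of $w$.

The body $p$ contains no pair $a_{i,0},a_{i,1}$, or else $\Gamma^F$ would derive $q$. The path from $g_0(\tau)$ to $q$ passes through (5), so the $a$-atoms of $p$ form some $A_\alpha$. No atom at $\tau$ is in $p$. By induction on the circuit, each derivable wire atom at $\tau$ therefore gives that wire's value on input $(\kappa(w),\alpha)$. The path reaches $found(\tau)$ through the output wire, whose value must be 1. $\square$

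**Lemma 16.** *Entailment, order, subsumption and step queries for $\Gamma^F$ can be answered in polynomial time. So can the question whether an atom is far.*

**Proof.** Subsumption is decided by matching heads. Let the query have depth $d$.

A trace consists of at most $d+1$ rounds, one for each value of the first argument. Within a round, the depths of the other arguments of the $M$-atoms, and of the $N$-atoms, form arithmetic progressions. Their parameters have $O(d+1)$ bits. So we can compute the endpoint in binary, and decide whether a given atom or argument occurs on the trace.

A ternary atom follows from $p$ iff its trace meets $p$ or ends in an atom $found(\sigma)$ that follows from $p$. Its last step is unique. The atoms below it are the later trace atoms, the $dom$-atoms of arguments on the trace, and the atoms below $found(\sigma)$.

For a unary atom of depth at most $d+1$, all questions are settled by search over the atoms on its subterms. It remains to treat $found(\sigma)$ for deeper $\sigma$. We claim that $\sigma$ can be replaced by its subterm $\sigma'$ of depth $d+1$.

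For entailment, $found(\sigma')$ gives $found(\sigma)$ by (7). Conversely, follow a derivation of $found(\sigma)$ down through its uses of (7), ending at $found(\tau)$. We are done if $\tau$ has depth at most $d+1$, or if $p$ contains a pair $a_{i,0},a_{i,1}$. Otherwise $p$ has no atom at $\tau$, so the derivation uses (4) at $\tau$, and $\tau$ is conflicted. Beyond depth $d$, an unconflicted term has consistent carries, and hence an unconflicted successor. So $\sigma'$ is conflicted, and (4) gives $found(\sigma')$.

For the order, let $\tau$ be a subterm of $\sigma$ of depth at most $d$. All $a$-atoms, and all $b$-, $c$- and $dom$-atoms at $\tau$, lie below $found(s(\tau))$. Any other atom at $\tau$ can be reached only through $found(\tau)$. So the same atoms of depth at most $d$ lie below $found(\sigma)$ and $found(\sigma')$. $\square$

**Theorem 17.** *Assume one-way functions exist, and let $w$ be uniformly random. There is a teacher for which no polynomial-time algorithm, after making entailment, order, subsumption and step queries to $\Sigma_w^F$, predicts the label of a fresh uniformly random $e_\alpha$ with non-negligible advantage. Consequently, these targets are not exactly learnable in polynomial time from all five kinds of query with any hypotheses that can be evaluated in polynomial time.*

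**Proof.** Given an oracle for $F_\kappa$, simulate a teacher as follows. Decide entailment by the condition in Lemma 15. Answer order and subsumption queries according to $\Gamma^F$. Answer step queries as in Lemma 12, using $\Gamma^F$ and the condition of Lemma 15 in place of $\Gamma$ and $(*)$. By Lemma 16, this takes polynomial time. The real teacher gives the same answers whenever they are correct.

Let the predictor run for at most $B$ steps, where $B$ is polynomial in $n$. Fix $\kappa$ and its random choices. The simulated run is then fixed, and its answers are wrong for at most $3B$ keys. Given $\kappa$, the key is uniform over $2^\lambda$ values. So the real and simulated runs differ with probability at most $3B/2^\lambda$.

If the oracle is a random function, the fresh $\alpha$ has been queried with probability at most $B/2^n$. Otherwise the prediction agrees with the oracle with probability exactly $1/2$. A non-negligible advantage would therefore distinguish $F_\kappa$ from a random function.

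Finally, an exact learner yields a predictor when each equivalence query is replaced by a test on random examples $e_\alpha$, labelled by entailment queries (Angluin, 1988). All counterexamples then have size $O(n)$, so this predictor runs in polynomial time. $\square$

### 3.6 Learnability of Peak-Free Programs

Every peak of $\Sigma_w$ runs from (0) to (11). We now show that peaks are necessary for such a query lower bound. The algorithm is PLearn with two changes. It also searches the terms of the head, and it reduces clauses term by term, in the manner of Arias and Khardon (2002). In this section, $\Sigma$ is acyclic and peak-free.

**Definition 18.** A clause $h=(p\to q)$ is **prime** if $\Sigma\models h$, $q\notin p$, and $p$ contains every atom $l$ such that $T(l)\subseteq T(h)$, $q\succ l$ and $\Sigma\models p\to l$.

The procedure Shrink applies the following operations for as long as one of them yields an entailed clause:

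1. replace all occurrences of a non-variable term by a new variable;
2. delete all atoms containing a chosen local variable.

Each operation lowers the number of variables plus twice the number of non-variable terms. So Shrink makes polynomially many entailment queries.

**Lemma 19.** *Every prime clause is subsumed by a clause of $\Sigma$. An entailed lgg of two prime clauses is prime, and Shrink preserves primeness.*

**Proof.** Let $l$ be a child of the root in a derivation of a prime clause $p\to q$. If the derivation of $l$ uses only non-generative clauses, then $T(l)\subseteq T(p)$. Otherwise, as there is no peak, the clause at the root is simple and $T(l)\subseteq T(q)$. Either way, primeness gives $l\in p$. So the clause at the root subsumes $p\to q$.

Next, let $p\to q$ be an entailed lgg of prime clauses $p_i\to q_i$, and let $l$ meet the three conditions of Definition 18. Then $l\theta_i$ meets them for $p_i\to q_i$, so $l\theta_i\in p_i$. Hence $l=lgg(l\theta_1,l\theta_2)\in p$.

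After operation 1, undoing the replacement sends any such $l$ to an atom of the old body, and redoing it returns $l$. After operation 2, any such $l$ belongs to the old body and lacks the deleted variable. In all cases the head remains outside the body. $\square$

**Lemma 20.** *If $h$ is an output of Shrink, and $C\in\Sigma$ subsumes $h$ through $\theta$, then $T(h)=\{\tau\theta:\tau\in T(C)\}$.*

**Proof.** Suppose a non-variable term of $h$ is not $\tau\theta$ for any non-variable $\tau\in T(C)$. Replacing it by a variable affects $C\theta$ only inside the values of $\theta$. So $C$ subsumes the result, and operation 1 applies, a contradiction.

Thus the right-hand set contains all non-variable terms of $h$ and their arguments. In particular, it is closed under subterms and equals $T(C\theta)$. Any variable of $h$ outside it could be deleted by operation 2. $\square$

**Theorem 21.** *For fixed $k$, acyclic peak-free programs of arity at most $k$ are exactly learnable from equivalence, entailment and order queries of total size polynomial in the sizes of the signature, the target and the largest counterexample. The hypotheses are Horn programs no deeper than the counterexamples. Apart from subsumption tests, the algorithm runs in polynomial time.*

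**Proof.** Start with $H=\emptyset$. All clauses of $H$ will be prime, so each counterexample $p\to q$ is entailed by $\Sigma$. Process it as follows.

Let $L$ be the set of atoms over $T(p\to q)$. Using subsumption tests, close $p$ under $H$ within $L$, obtaining $p'$. The set $\{l\in L\setminus p':\Sigma\models p\to l\}$ contains $q$. Choose a $\succ$-minimal member $q'$ of it. Then $e=(p'\to q')$ is prime, and no clause of $H$ subsumes it. If $lgg(h,e)$ exists and is entailed for some $h\in H$, replace one such $h$ by $\mathrm{Shrink}(lgg(h,e))$. Otherwise append $\mathrm{Shrink}(e)$.

Let $\Sigma$ have $r$ clauses, each with at most $t\ge1$ terms, and let there be $P$ predicates. By Lemma 19, each $h\in H$ is subsumed by a nonempty set of target clauses. A replacement can only make this set smaller. An appended clause shares no target clause with an earlier $h$, since otherwise $lgg(h,e)$ would be entailed. So the sets are disjoint, and $H$ has at most $r$ clauses. By Lemma 20, each has at most $t$ terms and $Pt^k$ body atoms.

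Suppose $h'$ replaces $h$. Then $h'$ subsumes $h$ through some $\eta$. It is not a renaming of $h$, because it subsumes $e$. Take a target clause subsuming $h'$, and apply Lemma 20 to both $h'$ and $h$. This shows that $\eta$ maps $T(h')$ onto $T(h)$. So either the number of terms increases, or $\eta$ is a bijection on terms. In the latter case, the number of non-variable terms plus the number of body atoms strictly decreases.

Hence there are at most $r(t+1)(t+Pt^k+1)$ counterexamples. Every term used generalizes a term of a counterexample, so each round makes queries of polynomial total size. $\square$

### 3.7 Learning with Deep Queries

Theorem 13 charges for the depth of queries as well as their number. A halving argument shows that this is unavoidable once step queries are allowed.

**Proposition 22.** *Let an acyclic target $\Sigma$ with $r$ clauses belong to a known finite set $V$ of programs. If query size and computation are unrestricted, $2r+1+\log_2|V|$ equivalence and step queries suffice.*

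**Proof.** Let $H\subseteq\Sigma$ be the clauses returned so far, and discard candidates from $V$ as answers contradict them. Given a counterexample $p\to q$ to $H$, let $U$ be the set of atoms $l$ such that $H\not\models p\to l$ but more than half of $V$ entails $p\to l$. Then $q\in U$. Make a step query on $p\to l$, where $l$ is minimal in $U$ in the derivation order of $H$.

If the answer is *no*, at least half of $V$ is discarded. If it is a new clause, add it to $H$ and make another equivalence query. If the clause is already in $H$, then some premise $l'$ does not follow from $p$ under $H$. By minimality $l'\notin U$, although $\Sigma\models p\to l'$, so again at least half of $V$ is discarded. After a halving, recompute $U$ and repeat.

There are at most $r+1$ equivalence queries, $r$ new clauses and $\log_2|V|$ halvings. $\square$

## 4 Discussion and Conclusions

For acyclic programs of constant arity with order queries, polynomial query complexity survives any mixture of clauses that avoids a peak. It fails with one generative clause and one non-simple clause, even for determinate programs and a teacher who shows proof steps. Theorem 13 allows unlimited computation, so faster inference would not help. The learner lacks information, because the unknown clause acts on terms too deep to ask about.

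The results have several limits. The unconditional bound concerns Horn hypotheses over the target's signature. Corollary 14 also bounds their depth, because a learner could otherwise enlarge its time allowance by provoking very deep counterexamples. Theorem 17 drops both conditions, but assumes one-way functions and efficiently evaluable hypotheses. In both lower bounds, the teacher chooses which derivation to explain, and numerals are written in unary. Sharing subterms would not shorten them.

Our targets have arity 3 and a growing number of predicates. We leave open whether step queries suffice for polynomial query complexity on all monadic acyclic programs.
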